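\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}

\newcommand{\PropOne}{\ensuremath{\mathrm{Prop1}}}
\newcommand{\PropC}{\ensuremath{\mathrm{Prop}c}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Bounds for Online Chore Division\\ under Eligibility Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indivisible chores arrive online, and each must be given irrevocably to one of the agents eligible for it. An agent's proportional share is its cost when every chore is divided evenly among its eligible agents. For $m$ agents with identical valuations, Biburger, Megow, and Shahkarami showed that the best deterministic approximation factor for proportionality up to one chore ($\PropOne$) lies between $\lfloor\sqrt m\rfloor/2$ and $8\sqrt m$. They asked whether randomization helps.

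We determine both the deterministic and the randomized factor up to $1+o(1)$ as $m\to\infty$. For identical valuations, the optimal deterministic factor is $(1+o(1))\sqrt{m/e}$ with arbitrary sizes and $(1+o(1))\sqrt m/2$ with unit sizes. More generally, if a fixed number $c$ of chores may be removed, it is $(1+o(1))(\gamma_c m)^{1/(c+1)}$, where $\gamma_c$ is given by an explicit recursion.

Against an oblivious adversary, randomization gives an exponential improvement. The optimal $\PropOne$ factor of the final allocation is $(1+o(1))\ln m/\ln\ln m$, both in expectation and for any fixed failure probability at most $1/2$. This upper bound holds even for general additive valuations, where no deterministic algorithm beats the factor $m$. The matching lower bound uses only unit-size chores.
\end{abstract}

\section{Introduction}

A basic requirement in fair division is that no agent should carry more than its proportional share of a common workload. When the work consists of indivisible \emph{chores}, this may be impossible. The standard remedy is proportionality up to one item ($\PropOne$)~\cite{CFS17}, under which each agent may set one chore aside before the comparison is made.

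Two features of applications complicate the problem. Chores often arrive \emph{online} and need an owner immediately, and a given chore can often be performed only by some of the agents. Biburger, Megow, and Shahkarami~\cite{BMS26} introduced a model with both features. In scheduling terms, there are $m$ machines, and each arriving job $j$ has a size $p_j$ and a set $\M(j)$ of $k_j$ eligible machines. Machine $i$ is measured against the share
\[
 \PS_i=\sum_{j\,:\,i\in\M(j)}\frac{p_j}{k_j}.
\]
An allocation is $\alpha$-$\PropOne$ if the load of every machine $i$, without its largest job, is at most $\alpha\,\PS_i$.

Offline, the factor $\alpha=1$ is attainable~\cite{BMS26,SWL26}. The main theorem of~\cite{BMS26} states that the optimal factor for deterministic online algorithms is $\Theta(\sqrt m)$. Its lower bound $\lfloor\sqrt m\rfloor/2$ uses unit-size jobs, and its upper bounds are $\sqrt m+1$ for unit sizes and $8\sqrt m$ for arbitrary sizes. These bounds do not tell us whether different job sizes make the problem any harder. They also do not tell us whether the square root persists when more than one job may be set aside, or when the algorithm may randomize. Randomization is listed as an open direction in~\cite{BMS26}. We answer all three questions.

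\subsection{Our Results}

All asymptotic statements are for $m\to\infty$, and none of our bounds depends on the number of jobs. Table~\ref{tab:results} compares them with the previous ones.

\paragraph{Deterministic algorithms.}
We write $\alpha$-$\PropC$ for the variant in which each machine may set aside $c$ jobs. Our main result gives the optimal factor, including its leading constant, for every fixed $c$.

\begin{theorem*}[informal; see Section~\ref{sec:det}]
For restricted-assignment chores with identical valuations, the optimal deterministic online factor for $\PropOne$ is $(1+o(1))\sqrt{m/e}$. For unit-size jobs it is $(1+o(1))\sqrt m/2$. For every fixed $c\ge1$, the optimal factor for $\PropC$ is $(1+o(1))(\gamma_c m)^{1/(c+1)}$, where the constant $\gamma_c>0$ depends only on $c$ and on whether sizes are arbitrary or unit.
\end{theorem*}

Since $1/\sqrt e\approx0.607$, arbitrary sizes are strictly harder than unit sizes for large $m$. The lower bound of~\cite{BMS26} turns out to be asymptotically exact for unit sizes. For arbitrary sizes, we improve both the lower and the upper bound.

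\paragraph{Randomized algorithms.}
The polynomial loss disappears if the input is fixed before the algorithm draws its random bits.

\begin{theorem*}[informal; see Section~\ref{sec:rand}]
Against an oblivious adversary, the optimal expected $\PropOne$ factor of the final allocation is $(1+o(1))\ln m/\ln\ln m$. For $\exp(-m^{1/3})\le\delta\le1/2$, the optimal factor attainable with probability $1-\delta$ is $(1+o(1))\ln(m/\delta)/\ln\ln(m/\delta)$. The upper bounds hold for general additive valuations, and the lower bounds hold for unit-size jobs.
\end{theorem*}

The factor here is that of the worst machine in the realized allocation: the maximum over machines is taken before the expectation.

\begin{table}[t]
\centering
\small
\begin{tabular}{llcc}
\toprule
Guarantee & Sizes & Bounds in~\cite{BMS26} & Optimal factor \\
\midrule
deterministic $\PropOne$ & unit & $[\lfloor\sqrt m\rfloor/2,\ \sqrt m+1]$ & $\sqrt m/2$\\
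deterministic $\PropOne$ & arbitrary & $[\lfloor\sqrt m\rfloor/2,\ 8\sqrt m]$ & $\sqrt{m/e}$\\
deterministic $\PropC$, $c$ fixed & arbitrary & $\le 8\sqrt m$ & $(\gamma_c m)^{1/(c+1)}$\\
\midrule
randomized $\PropOne$ & unit or arbitrary & $O(\sqrt m)$ & $\ln m/\ln\ln m$\\
randomized $\PropOne$ & machine-dependent & -- & $\ln m/\ln\ln m$\\
\bottomrule
\end{tabular}
\caption{Previous bounds and our results. The last column is exact up to a factor $1+o(1)$. The randomized rows give the expected factor of the final allocation against an oblivious adversary.}
\label{tab:results}
\end{table}

\subsection{Overview of techniques}

Consider $c=1$, and call $\alpha\,\PS_i$ the \emph{clock} of machine $i$. The adversary wins if some machine receives two jobs that both exceed its clock. Suppose that it plans a last job of size $1$ that advances the clocks of its eligible machines by $y$. It then needs $\alpha/y$ prepared machines. To prepare a machine whose clock is $t<1-y$, a job of size just above $t+y$ suffices. This job advances the clocks of the unused machines by about $\alpha(t+y)/m$. Thus about
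\[
 \frac m\alpha\int_0^{1-y}\frac{dt}{t+y}=\frac m\alpha\ln\frac1y
\]
machines can be prepared. The best choice is $y=1/e$, which gives $\alpha^2\approx m/e$. Repeating the preparation within groups of prepared machines leads to the recursion for $\gamma_c$.

The main difficulty is to match this bound at all of the unboundedly many scales at once. Our algorithm first separates out the jobs that are small compared with the clocks of many eligible machines. It sorts the remaining jobs into $c+1$ \emph{tiers}, and ensures that jobs of one tier on one machine differ in size by a factor greater than $m$. Only the largest job of each tier then matters. Each successive tier is rarer by a factor of nearly $\alpha$, so the last tier has only polylogarithmically many jobs at each scale. These few jobs are placed on machines that can safely take them. To show that such a machine always exists, we use the adversary's own recursion as a potential function.

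The randomized algorithm is much simpler. It picks a uniformly random eligible machine whose load is within its scaled share, provided that there are enough such machines. Although the loads are dependent, the expectation of their product is easy to bound. It follows that a job rarely finds too few suitable machines. We charge these rare events to the shares in expectation, which avoids a union bound over the jobs.

\subsection{Related Work}

\paragraph{Fair division under eligibility constraints.}
The share $\PS_i$ was proposed independently by Sun, Wang, and Li~\cite{SWL26}, who study the offline problem, and by Biburger, Megow, and Shahkarami~\cite{BMS26}. The latter paper is the closest to ours, and we use several of its ideas. These are that jobs with few eligible machines pay for themselves, that the share of a large job covers much smaller jobs, that sizes can be grouped by powers of two, and that a potential can be tailored to a future job. Both of our lower bounds start from its two-phase instance, which first loads some machines and then targets them. Its results on goods and on envy are not addressed here.

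\paragraph{Online proportionality.}
For general additive valuations and an adaptive adversary, Neoh and Teh~\cite[Appendix~B]{NT26} show that no factor below $m$ is possible for $\PropC$ with chores, for any fixed $c$, even without eligibility constraints. So our deterministic theorem cannot extend to general valuations. For goods, deterministic guarantees deteriorate with the number of items~\cite{DS26,NT26}, and randomized guarantees against an oblivious adversary are given in~\cite{Choo25,CL26,CTW26}. In particular, Cohen, Teh, and Wooldridge~\cite{CTW26} lose only a doubly logarithmic factor for goods. Like their analysis, our randomized analysis uses a joint bound over sets of agents, but the algorithm and the quantity bounded are different.

\paragraph{Online rounding in scheduling.}
Our problem asks for an online rounding of the fractional assignment $x_{ij}=1/k_j$. Online rounding has been studied for the makespan objective~\cite{LLMV20,LX21}. There the error is measured against a global bound, which can be far larger than the share of an individual machine. Passing the rare failures of a randomized rule to a fallback procedure is a known device in online scheduling; see~\cite{IKKP15,LLMV20}. Our deterministic algorithm also uses the standard method of pessimistic estimators~\cite{Rag88}.

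\section{Preliminaries}\label{sec:prelim}

Let $\M$ be a set of $m$ machines. Jobs $1,\dots,n$ arrive in this order, and $n$ is unknown. Job $j$ reveals a size $p_j>0$ and a nonempty set $\M(j)\subseteq\M$ with $k_j\coloneqq|\M(j)|$. It must then be assigned irrevocably to a machine $\sigma(j)\in\M(j)$. The load $L_i$ is the total size assigned to $i$. Valuations are identical, meaning that $p_j$ does not depend on the machine, except in Section~\ref{sec:rand}.

\paragraph{Proportional share.}
We write $\PS_i(j)\coloneqq\sum_{j'\le j:\,i\in\M(j')}p_{j'}/k_{j'}$ for the share after the arrival of $j$, and $\PS_i\coloneqq\PS_i(n)$. Shares never decrease, and
\begin{equation}\label{eq:share}
 \PS_i(j)\ge p_j/m\qquad\text{for all }i\in\M(j).
\end{equation}

\paragraph{Approximate proportionality.}
An allocation is \emph{$\alpha$-$\PropC$} if one can remove at most $c$ jobs from each machine $i$ so that its remaining load is at most $\alpha\,\PS_i$. The \emph{optimal factor} is the infimum of the values $\alpha$ that an online algorithm can guarantee on all inputs with $m$ machines.

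\paragraph{Balancing.}
We use the following standard derandomization. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:balance}
Let $d\ge1$, $B>0$, and $0<\eta\le1$. In each round, a finite nonempty family of vectors in $[0,B]^d$ is offered, possibly depending on earlier choices, and one of them must be chosen. There is a deterministic online rule with the following property. At all times, the sum $X$ of the chosen vectors and the sum $\bar X$ of the averages of the offered families satisfy
\[
 X_q\le(1+\eta)\bar X_q+\frac{B\ln d}{\eta}\qquad\text{for every coordinate }q.
\]
\end{lemma}

We call an instance of this rule a \emph{balancer}.

\section{Deterministic Online Proportionality for Chores}\label{sec:det}

We treat arbitrary sizes and unit sizes together. Let $\cP$ be the set of permitted sizes, either $\cP=(0,\infty)$ or $\cP=\{1\}$. For $y,s>0$ and $u\in\cP$, define
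\begin{equation}\label{eq:rec}
\begin{gathered}
 F_0(y,u)\coloneqq\mathbf 1[y<u],\qquad
 H_r(s,u)\coloneqq\sup_{p\in\cP,\ p\le u}\frac{F_r(s,p)}{p},\\
 F_{r+1}(y,u)\coloneqq\int_y^\infty H_r(s,u)\,ds,\qquad
 \gamma_c\coloneqq\sup_{y>0,\ u\in\cP}\frac yu\,F_c(y,u).
\end{gathered}
\end{equation}
Lemma~\ref{lem:adversary} will give these functions a meaning: out of $N$ machines, the adversary can prepare about $F_r(y,u)N/\alpha^r$ machines with $r$ jobs each. The following properties are verified in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:F}
The functions $F_r$ and $H_r$ are nonnegative and nonincreasing in their first argument. We have $F_r(y,u)=0$ for $y\ge u$, and $0<F_r(y,u)\le\ln^r(u/y)/r!$ for $y<u$. In particular, $0<\gamma_c\le1$. For arbitrary sizes, $\gamma_1=1/e$ and $\gamma_2=e^{e-5}$. For unit sizes, $\gamma_c=c^c/\bigl(c!\,(c+1)^{c+1}\bigr)$, so $\gamma_1=1/4$.
\end{lemma}

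\begin{theorem}\label{thm:det}
Fix $c\ge1$, and consider restricted-assignment chores with identical valuations and sizes in $\cP$.
\begin{enumerate}
\item[(a)] For all sufficiently large $m$, there is a deterministic online algorithm whose allocation is $\bigl(1+O(1/\log m)\bigr)(\gamma_c m)^{1/(c+1)}$-$\PropC$ after every arrival.
\item[(b)] For every $0<\gamma<\gamma_c$ and all sufficiently large $m$, no deterministic online algorithm guarantees $(\gamma m)^{1/(c+1)}$-$\PropC$.
\end{enumerate}
\end{theorem}

\subsection{Upper Bound}

In this subsection, hidden constants depend only on $c$, and $m$ is sufficiently large in terms of $c$. Set
\[
 \Lambda\coloneqq\ln m,\qquad \varepsilon\coloneqq\frac1\Lambda,\qquad
 \beta\coloneqq\bigl((1+\varepsilon)^3\gamma_c m\bigr)^{1/(c+1)},\qquad
 \alpha\coloneqq\frac{1+\varepsilon}{1-2\varepsilon}\,\beta .
\]
The \emph{clock} of machine $i$ is $t_i(j)\coloneqq\alpha\,\PS_i(j)$. A machine $i\in\M(j)$ is \emph{rich} for $j$ if $t_i(j)>\Lambda^2p_j$. Let $U_j$ be the set of machines in $\M(j)$ that are not rich for $j$. Job $j$ has \emph{class} $z\in\mathbb Z$ if $2^z\le p_j<2^{z+1}$. Two jobs are \emph{close} if the ratio of their sizes lies in $[1/m,m]$.

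The algorithm either declares a job \emph{small} or gives it a \emph{tier} in $\{1,\dots,c+1\}$. Jobs of tiers $1,\dots,c$ are \emph{regular}, and jobs of tier $c+1$ are \emph{exceptional}. Let $R_i(j)$ be the set of regular jobs among $1,\dots,j$ that are assigned to $i$. When $j$ arrives, we say that
\begin{itemize}
\item $i\in U_j$ is \emph{$r$-occupied} if it holds a job close to $j$ whose tier is $r$ or $c+1$;
\item $i\in\M(j)$ is \emph{critical} if $p_j>t_i(j)$ and $i$ holds at least $c$ regular jobs of size greater than $t_i(j)$.
\end{itemize}

The regular jobs must be placed so that future jobs find few critical machines. A \emph{test} is a pair $\tau=(y,u)$ of integer powers of $1+\varepsilon$ with $u\in\cP$ and $u/m\le y<u$. It stands for a possible future job of size about $u$ that advances clocks by about $y$. Given $\tau$ and a set $A$ of jobs, write $u_A\coloneqq\min(\{u\}\cup\{p_{j'}:j'\in A\})\in\cP$. The potential of $\tau$ after job $j$ is $\Phi^\tau(j)\coloneqq\sum_{i\in\M}\Phi_i^\tau(j)$, where
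\[
 \Phi_i^\tau(j)\coloneqq\sum_{A\subseteq R_i(j),\ |A|\le c}\beta^{|A|-c}\,F_{c-|A|}\bigl(y+t_i(j),\,u_A\bigr).
\]
If $j$ is regular and is assigned to $i$, then the sets $A$ that contain $j$ contribute the \emph{jump}
\[
 J_i^\tau(j)\coloneqq\sum_{A\subseteq R_i(j-1),\ |A|\le c-1}\beta^{|A|+1-c}\,F_{c-|A|-1}\bigl(y+t_i(j),\,\min\{u_A,p_j\}\bigr).
\]
This quantity is known for every $i\in\M(j)$ before $j$ is assigned.

A test $(y,u)$ is \emph{relevant} to class $z$ if $2^z/m^2<y<2^{z+1}$. Each class has $O((\Lambda/\varepsilon)^2)=O(\Lambda^4)$ relevant tests, and each test is relevant to $O(\Lambda)$ classes.

\paragraph{Tier algorithm.}
For every class $z$ that occurs, keep two balancers. The \emph{load balancer} has one coordinate per machine, $B=2^{z+1}$, and $\eta=1$. The \emph{test balancer} has one coordinate per relevant test, $B=(4\Lambda)^c$, and $\eta=\varepsilon$. An arriving job $j$ is handled by the first case that applies, using the balancers of its class.
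\begin{enumerate}
\item \textbf{Case 1 (Small):} More than $\varepsilon k_j$ machines are rich for $j$. For each rich machine $i$, offer the load balancer the vector with $p_j$ in coordinate $i$ and zeros elsewhere. Assign $j$ to the chosen machine.
\item \textbf{Case 2 (Regular):} For some $r\in\{1,\dots,c\}$, at most $\varepsilon k_j$ machines are $r$-occupied. The tier of $j$ is the smallest such $r$. Let $C_j$ be the set of machines in $U_j$ that are not $r$-occupied, so $|C_j|\ge(1-2\varepsilon)k_j$. For each $i\in C_j$, offer the test balancer the vector $(J_i^\tau(j))_\tau$. Assign $j$ to the chosen machine.
\item \textbf{Case 3 (Exceptional):} Otherwise, the tier of $j$ is $c+1$. Assign $j$ to an eligible machine that is not critical and holds no exceptional job close to $j$.
\end{enumerate}
These rules maintain the following invariant:
\begin{equation}\label{eq:separated}
 \text{two jobs of the same tier on the same machine are never close.}
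\end{equation}

We must show that the vectors in Case~2 are within the stated bound and that the machine in Case~3 exists. We argue by induction over the arrivals. Accordingly, the next three lemmas concern a prefix of the input on which the algorithm has succeeded, and in Lemma~\ref{lem:local} job $j$ may also be the next job to arrive.

\begin{lemma}\label{lem:local}
For every test $\tau$ and every $i\in\M(j)$, we have $0\le J_i^\tau(j)\le(4\Lambda)^c$. If $\tau$ is not relevant to the class of $j$, then $J_i^\tau(j)=0$.
\end{lemma}
\begin{proof}
If the term of a set $A$ is nonzero, then $y+t_i(j)<\min\{u_A,p_j\}$. Hence every $j'\in A\cup\{j\}$ has $p_{j'}>y$. By~\eqref{eq:share}, it also has $p_{j'}/m\le t_i(j)<u\le my$. So all these sizes lie in $(y,m^2y)$. Taking $j'=j$ proves the second claim.

By~\eqref{eq:separated}, machine $i$ holds at most two jobs of each tier with size in this interval. Thus at most $2^{2c}$ sets $A$ have a nonzero term. Each term is at most $\Lambda^c$ by Lemma~\ref{lem:F}, because $u/y\le m$ and $\beta\ge1$.
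\end{proof}

\begin{lemma}\label{lem:few}
Every class contains $O(\Lambda^{4c+4})$ exceptional jobs.
\end{lemma}
\begin{proof}
We first claim that, for every machine $i$ and class $z$,
\begin{equation}\label{eq:budget}
 \sum_{j\text{ of class }z\,:\ i\in U_j}\frac1{k_j}\;\le\;\theta\coloneqq\frac{2\Lambda^2}{\alpha}.
\end{equation}
Indeed, let $j$ be the last job in the sum. The clock $t_i(j)$ is at least $\alpha2^z$ times the sum, and $t_i(j)\le\Lambda^2p_j<\Lambda^22^{z+1}$ because $i$ is not rich for $j$.

Let $N_r$ be the maximum, over all classes, of the number of jobs of tier at least $r$ in the class. Every job that is not small has $|U_j|/k_j\ge1-\varepsilon\ge\varepsilon$. Summing~\eqref{eq:budget} over all machines gives $\varepsilon N_1\le m\theta$.

Now fix $r\le c$ and a class $z$. All jobs close to a job of class $z$ lie in a fixed set of $W\coloneqq2\lceil\log_2m\rceil+3$ classes. Let $S$ be the set of machines that receive a job of tier at least $r$ from these classes, so $|S|\le WN_r$. A job $j$ of class $z$ and tier at least $r+1$ found more than $\varepsilon k_j$ machines that were $r$-occupied. Therefore $|U_j\cap S|/k_j>\varepsilon$. Summing~\eqref{eq:budget} over $i\in S$ and maximizing over $z$ gives $\varepsilon N_{r+1}\le WN_r\theta$. Altogether,
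\[
 N_{c+1}\le m\,(W\theta/\varepsilon)^{c+1}=O\bigl(m\,\Lambda^{4c+4}/\alpha^{c+1}\bigr)=O(\Lambda^{4c+4}).\qedhere
\]
\end{proof}

The next lemma shows that the advancing clocks pay for the jumps.

\begin{lemma}\label{lem:potential}
At all times, every test $\tau=(y,u)$ satisfies $\Phi^\tau\le m\beta^{-c}F_c(y,u)+O(\Lambda^{c+3})$.
\end{lemma}
\begin{proof}
Initially only $A=\emptyset$ contributes, so $\Phi^\tau(0)=m\beta^{-c}F_c(y,u)$. We process an arrival $j$ in two steps. First the clocks advance, and then the job is assigned.

In the first step no term increases, by Lemma~\ref{lem:F}. Consider $i\in\M(j)$ and $A\subseteq R_i(j-1)$ with $|A|\le c-1$, and put $r\coloneqq c-|A|-1$. The clock of $i$ advances by $\alpha p_j/k_j$. Since $H_r$ is nonincreasing in its first argument,
\begin{align*}
 F_{r+1}\bigl(y+t_i(j-1),u_A\bigr)-F_{r+1}\bigl(y+t_i(j),u_A\bigr)
 &\ge\frac{\alpha p_j}{k_j}\,H_r\bigl(y+t_i(j),u_A\bigr)\\
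 &\ge\frac{\alpha}{k_j}\,F_r\bigl(y+t_i(j),\min\{u_A,p_j\}\bigr).
\end{align*}
For the last inequality, take $p=\min\{u_A,p_j\}\le p_j$ in the definition of $H_r$. Multiplying by $\beta^{|A|-c}$ and summing over $A$ shows that the first step decreases $\Phi_i^\tau$ by at least $\frac{\alpha}{\beta k_j}J_i^\tau(j)$.

The second step changes the potential only if $j$ is regular, in which case it adds $J_{\sigma(j)}^\tau(j)$. So other jobs never increase $\Phi^\tau$. For a regular job, $\frac{\alpha}{\beta k_j}=\frac{1+\varepsilon}{(1-2\varepsilon)k_j}\ge\frac{1+\varepsilon}{|C_j|}$, and hence
\[
 \Phi^\tau(j)-\Phi^\tau(j-1)\le J_{\sigma(j)}^\tau(j)-\frac{1+\varepsilon}{|C_j|}\sum_{i\in C_j}J_i^\tau(j).
\]
Sum the right-hand side over the regular jobs of one class. If $\tau$ is not relevant to the class, the sum is zero by Lemma~\ref{lem:local}. Otherwise, Lemma~\ref{lem:balance} with $d=O(\Lambda^4)$ bounds it by $(4\Lambda)^c\ln(d)/\varepsilon=O(\Lambda^{c+2})$. The lemma follows because $\tau$ is relevant to $O(\Lambda)$ classes.
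\end{proof}

\begin{lemma}\label{lem:exists}
If the algorithm has assigned jobs $1,\dots,j-1$ and job $j$ is exceptional, then the machine required in Case~3 exists.
\end{lemma}
\begin{proof}
As $j$ is not small, there is a machine $i\in U_j$. It satisfies $\alpha p_j/k_j\le t_i(j)\le\Lambda^2p_j$, so
\begin{equation}\label{eq:wide}
 k_j\ge\alpha/\Lambda^2.
\end{equation}

We claim that at most $k_j/(1+\varepsilon)+O(\Lambda^{c+3})$ machines are critical. If $k_j\le\alpha$, then $t_i(j)\ge p_j$ for all $i\in\M(j)$, and no machine is critical. Suppose that $k_j>\alpha$. Round $p_j$ up and $\alpha p_j/k_j$ down to integer powers of $1+\varepsilon$, and call the results $u$ and $y$. Then $u\in\cP$ and
\[
 1<u/y\le(1+\varepsilon)^2k_j/\alpha\le m,
\]
so $\tau=(y,u)$ is a test. A critical machine $i$ has a set $A\subseteq R_i(j-1)$ of $c$ jobs with $u_A>t_i(j)\ge y+t_i(j-1)$. This set contributes $1$ to $\Phi_i^\tau(j-1)$. So there are at most $\Phi^\tau(j-1)$ critical machines. The claim follows from Lemma~\ref{lem:potential} and
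\[
 m\beta^{-c}F_c(y,u)\le m\beta^{-c}\gamma_c\,\frac uy
 \le\frac{(1+\varepsilon)^2\gamma_c m}{\beta^{c+1}}\,k_j=\frac{k_j}{1+\varepsilon}.
\]

The jobs close to $j$ lie in $O(\Lambda)$ classes. By Lemma~\ref{lem:few}, only $O(\Lambda^{4c+5})$ machines hold an exceptional job close to $j$. Using~\eqref{eq:wide}, the number of machines allowed in Case~3 is therefore at least
\[
 \frac{\varepsilon}{1+\varepsilon}\,k_j-O(\Lambda^{4c+5})\ge\frac{\alpha}{2\Lambda^3}-O(\Lambda^{4c+5}).
\]
This is positive for large $m$, since $\alpha=\Theta(m^{1/(c+1)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
By Lemmas~\ref{lem:local} and~\ref{lem:exists}, the algorithm assigns every job. It does not use $n$, so it suffices to consider the final allocation. Fix a machine $i$. We split its load into three parts.

First consider the small jobs. By Lemma~\ref{lem:balance}, those of class $z$ contribute at most
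\[
 2\sum_{j\text{ of class }z\,:\ i\in\M(j)}\frac{p_j}{\varepsilon k_j}+2^{z+1}\Lambda.
\]
If $i$ receives a small job of class $z$, then it was rich for that job, so $2^z<\alpha\,\PS_i/\Lambda^2$. Summing over these classes only, the load from small jobs is at most $(2\Lambda+4\varepsilon\alpha)\PS_i$.

Next, call the largest job of each tier on $i$ a \emph{leader}. If the leader of a tier has size $p$, then by~\eqref{eq:separated} and~\eqref{eq:share} the other jobs of that tier on $i$ have total size at most $p/(m-1)\le2\PS_i$. Over all tiers this gives at most $2(c+1)\PS_i$.

Finally consider the leaders. If there are at most $c$ of them, remove them all. Otherwise there are exactly $c+1$, and we claim that one has size at most $\alpha\,\PS_i$. If two leaders are not close, the smaller has size at most $\PS_i$ by~\eqref{eq:share}. If all leaders are pairwise close, then the exceptional leader $j$ arrived last, because a regular job is never assigned to a machine holding a close exceptional job. Machine $i$ was not critical for $j$, so one of the $c+1$ leaders has size at most $t_i(j)\le\alpha\,\PS_i$. This proves the claim, and we remove the other $c$ leaders.

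The remaining load is at most $\bigl((1+4\varepsilon)\alpha+2\Lambda+2(c+1)\bigr)\PS_i$. The coefficient is $(1+O(\varepsilon))(\gamma_c m)^{1/(c+1)}$, as required.
\end{proof}

\subsection{Lower Bound}

We now show that an adversary can realize the recursion~\eqref{eq:rec}. In this subsection $\alpha$ is a free parameter.

\begin{lemma}\label{lem:adversary}
Let $r\ge0$, $u\in\cP$, $0<y<u$, and $0<b<F_r(y,u)$. There is a constant $K\ge1$ such that the following holds for every $\alpha\ge K$ and every set $S$ of $N\ge K\alpha^r$ machines. Whatever the algorithm does, the adversary can release jobs with sizes in $\cP$ and eligibility sets inside $S$ so that at least $bN/\alpha^r$ machines $i\in S$ become \emph{prepared}. This means that $i$ receives $r$ of these jobs, with sizes $q_1,\dots,q_r$, and
\[
 y+\Delta_i<\min\{u,q_1,\dots,q_r\},
\]
where $\Delta_i$ is the total increase of $\alpha\,\PS_i$ caused by the released jobs.
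\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$, release no jobs. All machines are prepared, and $b<1$.

Suppose that the lemma holds for $r$, and let $b<F_{r+1}(y,u)=\int_y^uH_r(s,u)\,ds$. The integrand is monotone and bounded, and it vanishes at $s=u$. So there are points $y=y_0<y_1<\dots<y_h<u$ with $\sum_{\ell=1}^h(y_\ell-y_{\ell-1})H_r(y_\ell,u)>b$. By the definition of $H_r$, we can choose sizes $u_\ell\in\cP\cap(y_\ell,u]$, numbers $0<b_\ell<F_r(y_\ell,u_\ell)$, and $\xi\in(0,1)$ such that
\begin{equation}\label{eq:riemann}
 (1-\xi)^2\sum_{\ell=1}^h(y_\ell-y_{\ell-1})\frac{b_\ell}{u_\ell}\ge b.
\end{equation}
Let $K_\ell$ be the constant given by the induction hypothesis for $(y_\ell,u_\ell,b_\ell)$. None of these choices depends on $\alpha$ or $N$. Put
\[
 x_\ell\coloneqq\frac{(1-\xi)(y_\ell-y_{\ell-1})}{u_\ell}\cdot\frac N\alpha,\qquad n_\ell\coloneqq\lfloor x_\ell\rfloor .
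\]
If $K$ is large enough, then $\alpha\ge K$ and $N\ge K\alpha^{r+1}$ imply that $\sum_\ell n_\ell\le\xi N$ and that, for every $\ell$,
\[
 n_\ell\ge(1-\xi)x_\ell,\qquad n_\ell\ge K_\ell\alpha^r,\qquad\alpha\ge K_\ell.
\]

The adversary first runs stages $\ell=1,\dots,h$. In stage $\ell$ it releases $n_\ell$ jobs of size $u_\ell$, one at a time. Each is eligible for exactly those machines of $S$ that have not yet received a job in these stages. Let $S_\ell$ be the set of the $n_\ell$ recipients in stage $\ell$. These sets are disjoint. Every job has at least $(1-\xi)N$ eligible machines, so stage $\ell$ increases any $\alpha\,\PS_i$ by at most $y_\ell-y_{\ell-1}$. A machine in $S_\ell$ is not eligible in later stages. Its total increase is therefore at most $y_\ell-y$.

The adversary then applies the induction hypothesis to each $S_\ell$, with parameters $(y_\ell,u_\ell,b_\ell)$. Suppose that this prepares $i\in S_\ell$, with jobs of sizes $q_1,\dots,q_r$ and a further increase $\Delta_i'$. Then
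\[
 y+\Delta_i\le y_\ell+\Delta_i'<\min\{u_\ell,q_1,\dots,q_r\}.
\]
Machine $i$ also holds a job of size $u_\ell\le u$ from stage $\ell$, so it is prepared with $r+1$ jobs. By~\eqref{eq:riemann}, the number of such machines is at least $\sum_\ell b_\ell n_\ell/\alpha^r\ge bN/\alpha^{r+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
Since $\gamma<\gamma_c$, there are $u\in\cP$ and $0<y<u$ with $b\coloneqq\gamma u/y<F_c(y,u)$. Let $\alpha\coloneqq(\gamma m)^{1/(c+1)}$. For large $m$, Lemma~\ref{lem:adversary} applies with $r=c$ and $S=\M$. It yields a set $T$ of prepared machines with $|T|\ge bm/\alpha^c=\alpha u/y$.

Release one more job, of size $u$, with eligibility set $T$. Its recipient $i$ has $\alpha\,\PS_i=\Delta_i+\alpha u/|T|\le\Delta_i+y$. It holds $c+1$ jobs, each strictly larger than this value. Hence the allocation is not $\alpha$-$\PropC$.
\end{proof}

\section{Randomized Online Proportionality for Chores}\label{sec:rand}

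The adversary above needs to see which machines receive its jobs. We now consider an \emph{oblivious} adversary, which fixes the whole input in advance.

We also allow \emph{general valuations}. Job $j$ has a size $p_{ij}\ge0$ on each $i\in\M(j)$, the load of $i$ is computed from its own sizes, and $\PS_i\coloneqq\sum_{j:\,i\in\M(j)}p_{ij}/k_j$, as in~\cite{BMS26}. Let $p_{\max}(i)$ be the largest size of a job on $i$, or $0$ if there is none. The \emph{realized factor} of the final allocation is
\[
 \rho\coloneqq\max_{i\in\M}\frac{L_i-p_{\max}(i)}{\PS_i},
\]
where $0/0\coloneqq0$. The allocation is $\alpha$-$\PropOne$ exactly when $\rho\le\alpha$.

\begin{theorem}\label{thm:rand}
Consider randomized online algorithms for restricted-assignment chores against an oblivious adversary. The following hold as $m\to\infty$, for unit sizes, for identical valuations, and for general valuations alike.
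\begin{enumerate}
\item[(a)] The optimal worst-case value of $\E[\rho]$ is $(1+o(1))\ln m/\ln\ln m$.
\item[(b)] Uniformly for $\exp(-m^{1/3})\le\delta\le1/2$, the optimal $\alpha$ for which $\Pr[\rho\le\alpha]\ge1-\delta$ can be guaranteed on every input is $(1+o(1))\ln(m/\delta)/\ln\ln(m/\delta)$.
\end{enumerate}
\end{theorem}

\subsection{Upper Bound}

Fix $a\ge16$, and let $\lambda\coloneqq\ln a$. A job is \emph{wide} if $k_j>a$. Let $Q_i(j)$ be the share of machine $i$ that comes from the wide jobs among $1,\dots,j$. The algorithm marks some wide jobs as \emph{counted}. Let $X_i(j)$ be the load of $i$ from the counted jobs among $1,\dots,j$. When $j$ arrives, machine $i$ is \emph{open} if $X_i(j-1)\le aQ_i(j-1)$, and \emph{closed} otherwise.

\paragraph{Random open machine algorithm.}
Assign a job that is not wide to any eligible machine. For a wide job $j$ there are two cases.
\begin{enumerate}
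\item \textbf{Case 1 (Counted):} If at least $k_j/\lambda$ eligible machines are open, assign $j$ to one of them uniformly at random and mark it as counted.
\item \textbf{Case 2 (Overflow):} Otherwise, assign $j$ to a uniformly random machine in $\M(j)$ and do not count it.
\end{enumerate}
Since the input is fixed, the values $Q_i(j)$ are not random.

\begin{lemma}\label{lem:product}
For every $S\subseteq\M$ and every $j$, we have $\E\bigl[\prod_{i\in S}X_i(j)\bigr]\le\lambda^{|S|}\prod_{i\in S}Q_i(j)$.
\end{lemma}
\begin{proof}
We use induction on $j$, for all $S$ simultaneously. The case $j=0$ is clear. Write $\Delta X_i$ and $\Delta Q_i$ for the increments caused by job $j$. At most one $\Delta X_i$ is nonzero, so
\[
 \prod_{i\in S}X_i(j)=\prod_{i\in S}X_i(j-1)+\sum_{i\in S}\Delta X_i\prod_{i'\in S\setminus\{i\}}X_{i'}(j-1).
\]
Conditioned on the past, the probability that $j$ is counted and assigned to a given eligible machine is at most $\lambda/k_j$. So the conditional expectation of $\Delta X_i$ is at most $\lambda\,\Delta Q_i$. By the induction hypothesis, the expectation of the product is at most
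\[
 \lambda^{|S|}\Bigl(\prod_{i\in S}Q_i(j-1)+\sum_{i\in S}\Delta Q_i\prod_{i'\in S\setminus\{i\}}Q_{i'}(j-1)\Bigr)\le\lambda^{|S|}\prod_{i\in S}Q_i(j).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rand-upper}
On every input with general valuations, $\E[\max\{\rho-a,0\}]\le m\,(2e\lambda/a)^a$.
\end{lemma}
\begin{proof}
Fix a wide job $j$. A machine with $Q_i(j-1)=0$ has $X_i(j-1)=0$ and is open. Together with Lemma~\ref{lem:product} and Markov's inequality, this shows that all machines of a given set $S$ are closed with probability at most $(\lambda/a)^{|S|}$.

If $j$ overflows, more than $(1-1/\lambda)k_j$ of its eligible machines are closed. A union bound over the subsets of $\M(j)$ gives
\[
 \Pr[j\text{ overflows}]\le\Bigl(2(\lambda/a)^{1-1/\lambda}\Bigr)^{k_j}\le(2e\lambda/a)^{k_j}\le(2e\lambda/a)^a\eqqcolon q.
\]
Here we used $(a/\lambda)^{1/\lambda}\le a^{1/\lambda}=e$, and $2e\ln a\le a$ for $a\ge16$. Let $Y_i$ be the load of $i$ from overflow jobs. These jobs are assigned uniformly, so $\E[Y_i]\le q\,\PS_i$.

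Machine $i$ was open when it received its last counted job, if it received any. Without that job, its counted load is thus at most $aQ_i(n)$. A job that is not wide satisfies $p_{ij}\le a\,p_{ij}/k_j$, so these jobs contribute at most $a(\PS_i-Q_i(n))$. Hence $L_i-p_{\max}(i)\le a\,\PS_i+Y_i$ in every outcome. It follows that $\max\{\rho-a,0\}\le\sum_iY_i/\PS_i$, and the right-hand side has expectation at most $mq$.
\end{proof}

\subsection{Lower Bound}

An oblivious adversary cannot see which machines are loaded, but it can make many disjoint guesses.

\begin{lemma}\label{lem:rand-lower}
Let $k$ be an integer with $27\le k\le m^{1/3}$, and let $G(k)\coloneqq k^3(4k\ln k)^k$. For every randomized online algorithm, there is a fixed input with unit-size jobs on which
\[
 \Pr\Bigl[\rho\ge\frac{k}{1+1/\ln k}\Bigr]\ge1-\exp\bigl(-m/G(k)\bigr).
\]
\end{lemma}
\begin{proof}
Let $s\coloneqq\lfloor m/(k\ln k)\rfloor$ and $g\coloneqq\lfloor s/(2k)\rfloor$. The bounds on $k$ give $s\ge m/(2k\ln k)$ and $g\ge m/(8k^2\ln k)\ge m/k^3$.

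We construct a random input. First release $s$ jobs that are eligible for all machines. Then draw $gk$ machines uniformly without replacement, and split them into $g$ consecutive blocks of $k$ machines. For each block, release one job with that block as its eligibility set. Every share is at most $s/m+1/k\le(1+1/\ln k)/k$. It therefore suffices that some machine receives two jobs.

Fix the random bits of the algorithm. We may assume that the first $s$ jobs go to a set $T$ of $s$ distinct machines. This set does not depend on the blocks. Since $gk\le s/2$, each draw lies in $T$ with probability at least $s/(2m)\ge1/(4k\ln k)$, whatever the earlier draws were. So the probability that no block is contained in $T$ is at most
\[
 \bigl(1-(4k\ln k)^{-k}\bigr)^g\le\exp\bigl(-m/G(k)\bigr).
\]
If a block is contained in $T$, then its job goes to a machine that already has one. Averaging over the random bits and then fixing the best choice of blocks proves the lemma.
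\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
It suffices to prove the upper bounds for general valuations and the lower bounds for unit sizes.

For the upper bounds, let $a\ge16$ be the smallest integer with $(a/(2e\ln a))^a\ge m/\delta$. The logarithm of the left-hand side is $(1+o(1))a\ln a$, so $a=(1+o(1))\ln(m/\delta)/\ln\ln(m/\delta)$. Lemma~\ref{lem:rand-upper} gives $\E[\rho]\le a+\delta$ and, by Markov's inequality, $\Pr[\rho>a+1]\le\delta$. This proves the upper bound in~(b), and taking $\delta=1/2$ proves the one in~(a).

For the lower bounds, let $k$ be the largest integer with $G(k)\le Z$, where $Z$ is chosen below. As $Z\to\infty$, we have $k=(1+o(1))\ln Z/\ln\ln Z$. For~(a), take $Z=m/\ln m$. For~(b), take $Z=m/(2\delta)$. In both cases $27\le k\le m^{1/3}$ for large $m$, where~(b) uses $\delta\ge\exp(-m^{1/3})$. Lemma~\ref{lem:rand-lower} gives an input on which $\rho\ge(1-o(1))k$ with probability at least $1-e^{-m/Z}$. In~(a) this probability is $1-1/m$. In~(b) it is $1-e^{-2\delta}$, which exceeds $\delta$ for $0<\delta\le1/2$.
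\end{proof}

\section{Conclusion}

For online chores with eligibility constraints and identical valuations, the optimal deterministic $\PropOne$ factor is asymptotically $\sqrt{m/e}$. Allowing a fixed number $c$ of removed jobs lowers the exponent to $1/(c+1)$. Against an oblivious adversary, randomization lowers the expected $\PropOne$ factor of the final allocation to asymptotically $\ln m/\ln\ln m$, and general valuations then cost nothing in the leading term.

Some questions remain. Our deterministic algorithm needs $m$ to be large, whereas the bound $8\sqrt m$ of~\cite{BMS26} holds for every $m$. It would be useful to have a simple rule with the optimal constant and a small additive error. We have also not determined the deterministic factor when $c$ grows with $m$, or the randomized factor for $c\ge2$.

\appendix
\section{Omitted Proofs from Sections~\ref{sec:prelim} and~\ref{sec:det}}\label{app:proofs}

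\begin{proof}[Proof of Lemma~\ref{lem:balance}]
In each round, choose a vector that minimizes the resulting value of
\[
 \Psi\coloneqq\sum_{q=1}^d\exp\Bigl(\frac\eta B\bigl(X_q-(1+\eta)\bar X_q\bigr)\Bigr).
\]
Let $v$ be a uniformly random member of the offered family, with mean $\bar v$. For $0\le x\le\eta\le1$ we have $e^x\le1+x+x^2\le1+(1+\eta)x$. Therefore
\[
 \E\bigl[e^{\eta v_q/B}\bigr]\le1+(1+\eta)\eta\bar v_q/B\le e^{(1+\eta)\eta\bar v_q/B}.
\]
So a random choice does not increase $\Psi$ in expectation, and the best choice does not increase it at all. Thus $\Psi\le d$ at all times. Each summand is then at most $d$, and taking logarithms gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
The stated properties hold for $F_0$. Suppose that they hold for $F_r$. Then $H_r(s,u)$ is nonnegative and nonincreasing in $s$, and it vanishes for $s\ge u$. For $s<u$, only sizes $p>s$ contribute to the supremum, so
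\[
 0<\frac{F_r(s,u)}{u}\le H_r(s,u)\le\frac{\ln^r(u/s)}{r!\,s}.
\]
Integrating gives the properties of $F_{r+1}$. Since $x^c/c!\le e^x$ for $x\ge0$, we obtain $0<\gamma_c\le1$.

For unit sizes, $H_r(s,1)=F_r(s,1)$. Hence $F_c(y,1)=(1-y)^c/c!$ for $y<1$. The function $y(1-y)^c/c!$ is maximized at $y=1/(c+1)$, which gives the stated value.

For arbitrary sizes, let $y<u$ and write $x=\ln(u/y)$. We have $H_0(s,u)=1/s$ for $s<u$. So $F_1(y,u)=x$ and $\gamma_1=\max_{x>0}xe^{-x}=1/e$.

Next, $H_1(s,u)$ equals $\ln(u/s)/u$ if $s<u\le es$, and $1/(es)$ if $u\ge es$. Substituting $s=ue^{-v}$ gives $F_2(y,u)=f(x)\coloneqq\int_0^x\varphi(v)\,dv$, where $\varphi(v)=ve^{-v}$ for $v\le1$ and $\varphi(v)=1/e$ for $v\ge1$. The derivative of $e^{-x}f(x)$ is $e^{-x}(\varphi(x)-f(x))$. It is nonnegative for $x\le1$, because $f(x)\le x\varphi(x)$. For $x\ge1$ we have $f(x)=(x+e-3)/e$, so the maximum is attained at $x=4-e$. Its value is $\gamma_2=e^{-(4-e)}/e=e^{e-5}$.
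\end{proof}

\end{document}
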